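\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{A weight-distribution bound for linear binary extractors with dependent input bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We remove the independence hypothesis from the weight-distribution bound for linear binary extractors. For every source of full support, we bound the total variation distance and the entropy of the output in terms of the weight distribution of the code and an explicit effective bias. If the interactions between bits have order $r$ and width $\beta$, the effective bias is at most $(\tanh\beta)^{1/r}$, and this value is optimal. For fixed $r$ and $\beta$ we also show that almost every large matrix extracts from all such sources at once, at any compression ratio below the Shannon limit of the class.
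\end{abstract}

\section{Introduction}

An entropy extractor is a fixed function that turns the imperfect output of a random number generator into a shorter, nearly uniform string. The classical procedure of von Neumann \cite{vN} does this exactly for IID bits, with an output of variable length. A fixed length is obtained by multiplying blocks of $n$ bits by a $k\times n$ binary matrix. Lacharme \cite{Lac} related the quality of this processing to the minimum distance of the code generated by the matrix.

Meneghetti, Sala and Tomasi \cite{MST} bounded the total variation distance of the output by means of the whole weight distribution; the same estimate occurs in the work of Zhou and Bruck \cite{ZB}. Later Gruji\'c and Verbauwhede \cite{GV} found the tight min-entropy bound, and Sk\'orski, Soto and G\"unl\"u \cite{SSG} sharpened the total variation bound using Parseval's identity. That method, with refinements for IID bits, is also found in the literature on code smoothing \cite{DDRT,PB}. These bounds for biased bits all assume independence.

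Less is known for dependent bits. Zhou and Bruck \cite{ZB} treat hidden Markov sources in which each bit has bias at most $\varepsilon$ given an earlier and a later state. They show that codes with binomial weight distribution work for $k/n<1-\log_2(1+\sqrt{\varepsilon})$. Their model requires the dependence to run along a single time axis. On the other hand, a bound on conditional biases alone is not enough for any deterministic extractor \cite{SV}.

We allow any pattern of dependence, and measure it as is customary for Markov random fields \cite{KM}. Binary vectors are identified with their supports, and $\sigma_S(x)=(-1)^{\sum_{i\in S}x_i}$. The bias of a bit $Z$ is $|P(Z=0)-P(Z=1)|$, twice the quantity so named in \cite{MST}.

\begin{defn}\label{def:source}
A \emph{source} is a random vector $\bar X\in\F^n$ whose probability mass function $\mu$ is everywhere positive. Expanding $\ln\mu$ in the basis $\{\sigma_S\}$ gives unique real numbers $J_S$ such that
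\begin{equation}\label{eq:gibbs}
\mu(x)\propto e^{\Phi(x)},\qquad \Phi=\sum_{S\neq\emptyset}J_S\sigma_S .
\end{equation}
The \emph{order} $r$ of the source is the largest $|S|$ with $J_S\neq0$, and its \emph{width} is $\beta=\max_i\sum_{S\ni i}|J_S|$. We write $\varepsilon=\tanh\beta$.
\end{defn}

Given all the other bits, $X_i$ has bias $|\tanh\sum_{S\ni i}J_S\sigma_{S\setminus\{i\}}|\le\varepsilon$. For $r\le2$, $\varepsilon$ is exactly the largest such conditional bias. Order $1$ means independent bits. Order $2$ covers Markov chains with positive transition probabilities and all pairwise couplings, such as cross-talk between parallel generators.

Our main result is Theorem \ref{thm:main}, a weight-distribution bound for every source in the sense of Definition \ref{def:source}. For independent bits it coincides with the bound of \cite{SSG}, and so implies that of \cite{MST}. In general it replaces $\varepsilon$ by an effective bias $\theta\le\varepsilon^{1/r}$, however large the width is and however many bits interact with a given one. Proposition \ref{prop:sharp} shows that $\varepsilon^{1/r}$ is optimal, and Theorem \ref{thm:trunc} gives a version involving only low weights. Entropy bounds follow in Corollary \ref{cor:entropy}. Finally, Theorem \ref{thm:ratio} and Corollary \ref{cor:ratio} give the best asymptotic compression ratio of a single matrix on all sources of bounded order and width.

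\section{A bound on the total variation distance}

Let $G$ be a generator matrix of a binary $[n,k,d]$ code $\cC$ with $A_l$ words of weight $l$, and let $\bar Y=G\bar X$. We write $|c|$ for the weight of $c$, and $U$ for the uniform distribution on $\F^k$.

\begin{defn}
The \emph{total variation distance} of $\bar Y$ from $U$ is $\delta_Y/2$, where
\[
\delta_Y=\sum_{y\in\F^k}\left|P(\bar Y=y)-2^{-k}\right| .
\]
\end{defn}

For $w:\F^n\to\mathbb R$ put $\hat w(c)=\sum_xw(x)\sigma_c(x)$ and $w_G(y)=\sum_{x:Gx=y}w(x)$. Orthogonality of characters gives
\begin{equation}\label{eq:fourier}
2^kw_G(Gx)=\sum_{c\in\cC}\hat w(c)\sigma_c(x),\qquad
2^k\sum_yw_G(y)^2=\sum_{c\in\cC}\hat w(c)^2 .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\|w_G-\hat w(0)U\|_1^2\le\sum_{c\in\cC\setminus\{0\}}\hat w(c)^2 .
\end{equation}
In particular $\delta_Y^2\le\Delta_Y$, where $\Delta_Y=\sum_{c\in\cC\setminus\{0\}}\hat\mu(c)^2$.

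We recall the two known bounds, from \cite{ZB,MST} and \cite{SSG} respectively.

\begin{thm}[Zhou--Bruck; Meneghetti--Sala--Tomasi]\label{thm:MST}
For IID bits of bias $\varepsilon$,
\[
\delta_Y\le\sum_{l=d}^nA_l\varepsilon^l .
\]
\end{thm}

\begin{thm}[Sk\'orski--Soto--G\"unl\"u]\label{thm:SSG}
For independent bits of bias at most $\varepsilon$,
\[
\delta_Y^2\le\sum_{l=d}^nA_l\varepsilon^{2l}.
\]
\end{thm}

Both follow from \eqref{eq:cs}, because the bias of a sum of independent bits is the product of their biases. We need a substitute for this rule. Conditioning on the bits outside a non-interacting subset of $c$ gives $|\hat\mu(c)|\le\varepsilon^{|c|/\chi}$, where $\chi$ is the chromatic number of the interaction graph. This is useful for Markov chains, but gives no decay if every pair of bits interacts, however weakly.

Write $\E_J$ and $\Cov_J$ for the expectation and covariance under \eqref{eq:gibbs}. We use the following classical inequalities, and include the short proof by Ginibre's method \cite{Gin}.

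\begin{lem}[Griffiths; Kelly--Sherman; Ginibre]\label{lem:gks}
If $|J_S|\le K_S$ for all $S$, then for all $c,T\in\F^n$
\[
|\E_J\sigma_c|\le\E_K\sigma_c,\qquad \Cov_K(\sigma_c,\sigma_T)\ge0 .
\]
\end{lem}

\begin{proof}
Draw $x$ with coefficients $K$ and, independently, $x'$ with coefficients $J$. Given $z=x+x'$, the law of $x$ has the non-negative coefficients $K_S+J_S\sigma_S(z)$. Expanding the exponential shows that $\E[\sigma_c(x)\mid z]\ge0$ for every $c$. Hence
\[
\E_K\sigma_c\pm\E_J\sigma_c=\E[\sigma_c(x)(1\pm\sigma_c(z))]\ge0 .
\]
Taking $J=K$ we also get $\Cov_K(\sigma_c,\sigma_T)=\E[\sigma_{c+T}(x)(1-\sigma_T(z))]\ge0$.
\end{proof}

In this section and the next we exclude the uniform source, so $\beta>0$. Let $\kappa(v)=2v/\sinh(2v)$, with $\kappa(0)=1$. This function is decreasing for $v\ge0$.

\begin{defn}\label{def:theta}
For $t\ge1$ let
\[
b(t)=\max_i\sum_{S\ni i}|J_S|\,t^{|S|},\qquad
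\theta(t)=\exp\left(-\int_t^\infty\kappa(b(u))\,\frac{du}{u}\right).
\]
The \emph{effective bias} of the source is $\theta=\theta(1)$.
\end{defn}

Since $(\ln\tanh v)'=\kappa(v)/v$, for $a>0$, $j\ge1$ and $1\le t\le\infty$ we have
\begin{equation}\label{eq:integral}
\exp\left(-\int_1^t\kappa(au^j)\,\frac{du}{u}\right)
=\left(\frac{\tanh a}{\tanh(at^j)}\right)^{1/j}.
\end{equation}

\begin{thm}\label{thm:main}
Let $\bar X$ be a source of full support, with order $r$, width $\beta>0$ and effective bias $\theta$, and let $\varepsilon=\tanh\beta$. Then $|\hat\mu(c)|\le\theta^{|c|}$ for every $c\in\F^n$, and
\begin{equation}\label{eq:main}
\delta_Y^2\le\Delta_Y\le\sum_{l=d}^nA_l\,\theta^{2l}.
\end{equation}
Moreover $\varepsilon\le\theta\le\varepsilon^{1/r}$.
\end{thm}

\begin{proof}
The last claim follows from \eqref{eq:integral}, because $\beta u\le b(u)\le\beta u^r$ for $u\ge1$. By \eqref{eq:cs} it remains to bound $\hat\mu(c)$. We make the coefficients non-negative and then increase them. The bias of $\sigma_c$ will be shown to grow at a definite rate; as it can never exceed $1$, it must have been small at the start. A similar strategy is used for random-cluster models in \cite{GP}.

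We first find the rate contributed by one bit. Let $K_S\ge0$ for all $S$, fix $i\in c$, and put
\[
V=\sum_{S\ni i}K_S\sigma_S,\qquad v=\sum_{S\ni i}K_S,\qquad
\Psi=\sum_{S\not\ni i}K_S\sigma_S .
\]
We claim that
\begin{equation}\label{eq:local}
\Cov_K(\sigma_c,V)\ge\kappa(v)\,\E_K\sigma_c .
\end{equation}
For $s\in[0,1]$ define
\[
N(s)=\sum_x\sigma_c\,e^{\Psi+sV},\qquad Z(s)=\sum_xe^{\Psi+sV},\qquad Q=N'Z-NZ' .
\]
Flipping $x_i$ preserves $\Psi$ and changes the signs of $V$ and $\sigma_c$. Therefore
\[
N(0)=0,\qquad Z(s)=\sum_xe^{\Psi}\cosh(sV).
\]
If $v=0$, both sides of \eqref{eq:local} vanish, so let $v>0$. We have $|V|\le v$, and $\cosh y/\cosh(sy)$ is non-decreasing in $|y|$. Thus
\begin{equation}\label{eq:Z}
\frac{Z(1)}{Z(s)}\le\frac{\cosh v}{\cosh(sv)} .
\end{equation}
Let $\Cov_s$ refer to the law proportional to $e^{\Psi+sV}$, whose coefficients are non-negative. Then
\[
Q=Z^2\Cov_s(\sigma_c,V),\qquad Q'=N''Z-NZ''=Z^2\Cov_s(\sigma_c,V^2).
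\]
Both $V$ and $V^2$ are non-negative combinations of the functions $\sigma_T$. By Lemma \ref{lem:gks}, $Q$ is non-negative and non-decreasing. Using $(N/Z)'=Q/Z^2$, $N(0)=0$ and \eqref{eq:Z}, we obtain
\[
\E_K\sigma_c=\int_0^1\frac{Q(s)}{Z(s)^2}\,ds
\le\frac{Q(1)}{Z(1)^2}\int_0^1\frac{\cosh^2v}{\cosh^2(sv)}\,ds
=\Cov_K(\sigma_c,V)\,\frac{\sinh 2v}{2v},
\]
which is \eqref{eq:local}.

Now take $K_S(t)=|J_S|t^{|S|}$ for $t\ge1$, and set
\[
a_c(t)=\E_{K(t)}\sigma_c\ge0,\qquad V_i=\sum_{S\ni i}K_S(t)\sigma_S .
\]
Differentiating, and noting that each $S$ occurs in exactly $|S|$ of the $V_i$, we get
\[
t\,a_c'(t)=\sum_S|S|\,K_S(t)\Cov_{K(t)}(\sigma_c,\sigma_S)
=\sum_{i=1}^n\Cov_{K(t)}(\sigma_c,V_i).
\]
The terms with $i\notin c$ are non-negative by Lemma \ref{lem:gks}. Each term with $i\in c$ is at least $\kappa(b(t))a_c(t)$, by \eqref{eq:local} and because $\kappa$ decreases. Since $t\theta'(t)=\kappa(b(t))\theta(t)$, it follows that $a_c(t)/\theta(t)^{|c|}$ is non-decreasing. Its limit at infinity is at most $1$, because $a_c(t)\le1$ and $\theta(t)\to1$. With the first inequality of Lemma \ref{lem:gks} we conclude that, for every $t\ge1$,
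\begin{equation}\label{eq:mono}
\frac{|\hat\mu(c)|}{\theta^{|c|}}\le\frac{a_c(1)}{\theta^{|c|}}
\le\frac{a_c(t)}{\theta(t)^{|c|}}\le1 .
\end{equation}
This proves the theorem.
\end{proof}

For $r=1$ we have $\theta=\varepsilon$, and \eqref{eq:main} is Theorem \ref{thm:SSG}. For $r=2$ we obtain $\delta_Y^2\le\sum_{l\ge d}A_l\varepsilon^l$ for every pairwise source with conditional biases at most $\varepsilon$.

We remark that weak interactions cost much less than an $r$-th root. If $t\ge1$ and $b(t)\le B$, then $b(u)\le Bu/t$ on $[1,t]$, and \eqref{eq:integral} gives
\begin{equation}\label{eq:easy}
\theta\le\frac{\tanh(B/t)}{\tanh B}.
\end{equation}
Suppose that $b(u)\le au+a'u^r$ for $u\ge1$, with $a$ and $r$ fixed. Letting $a'\to0$ and then $t\to\infty$ in \eqref{eq:easy} gives $\limsup\theta\le\tanh a$, uniformly in $n$. This is the value for independent bits.

In the worst case, however, the $r$-th root is exact.

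\begin{prop}\label{prop:sharp}
Let $r\ge1$ and $\beta>0$, and let $G$ be obtained from any generator matrix by repeating each column $r$ times. There is a source of order $r$ and width $\beta$ with $\hat\mu(c)=\varepsilon^{|c|/r}$ for all $c\in\cC$. For this source $\Delta_Y=\sum_{l\ge d}A_l\varepsilon^{2l/r}$, and if $k=1$ also $\delta_Y^2=\Delta_Y$.
\end{prop}

\begin{proof}
Put $J_S=\beta$ when $S$ is a block of $r$ repeated columns, and $J_S=0$ otherwise. The functions $\sigma_S$ of the blocks are then independent with mean $\varepsilon$, and a codeword $c$ is a union of $|c|/r$ blocks. If $k=1$, then $\delta_Y=|\hat\mu(c)|$ for the only non-zero codeword $c$.
\end{proof}

If $\theta$ is close to $1$, the words of large weight make \eqref{eq:main} useless unless $k/n$ is small. They can be removed by combining \eqref{eq:mono} with a spectral estimate in the style of \cite{NS}.

\begin{thm}\label{thm:trunc}
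Under the hypotheses of Theorem \ref{thm:main}, let $L$ be an integer with $\frac{\varepsilon^2}{1+\varepsilon^2}\,n\le L<\frac n2$. Then
\begin{equation}\label{eq:trunc}
\delta_Y^2\le\Delta_Y\le
L\sum_{l=d}^{L}A_l\,\theta^{2l}
+L\left(\varepsilon^2\,\frac{n-L}{L}\right)^{(L+1)/r}.
\end{equation}
\end{thm}

\begin{proof}
Since $\varepsilon^2\le L/(n-L)<1$, there is $t\ge1$ with $\tanh^2b(t)=L/(n-L)$. Let
\[
q=\frac{\theta^2}{\theta(t)^2}=\exp\left(-2\int_1^t\kappa(b(u))\,\frac{du}{u}\right).
\]
From $b(u)\le\beta u^r$ we see that $t_0=(b(t)/\beta)^{1/r}$ lies in $[1,t]$. Restricting the integral to $[1,t_0]$ and applying \eqref{eq:integral} gives
\begin{equation}\label{eq:q}
q\le\left(\varepsilon^2\,\frac{n-L}{L}\right)^{1/r}\le1 .
\end{equation}

Let $\mu_t$ be the law with coefficients $K(t)$. By \eqref{eq:fourier},
\[
f(x):=\sum_{c\in\cC}a_c(t)\sigma_c(x)=2^k\sum_{z:\,Gz=0}\mu_t(x+z).
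\]
Flipping one bit changes $\mu_t$, and hence $f$, by a factor of at most $e^{2b(t)}$. So, with $e_i$ the $i$-th unit vector,
\[
|f(x)-f(x+e_i)|\le\bigl(f(x)+f(x+e_i)\bigr)\tanh b(t).
\]
We square this, average over $x$ using Parseval's identity, and sum over $i$:
\[
\sum_{c\in\cC}|c|\,a_c(t)^2\le\frac{L}{n-L}\sum_{c\in\cC}(n-|c|)\,a_c(t)^2 .
\]
Equivalently, $\sum_{c\in\cC}(|c|-L)a_c(t)^2\le0$. Separating the weights above $L$ and using \eqref{eq:mono},
\[
\sum_{c\in\cC,\ |c|>L}a_c(t)^2\le L+(L-1)\sum_{l=d}^LA_l\,\theta(t)^{2l}.
\]
For $|c|>L$, \eqref{eq:mono} gives $\hat\mu(c)^2\le q^{L+1}a_c(t)^2$. For $l\le L$ we have $q^{L+1}\theta(t)^{2l}\le\theta^{2l}$. Hence the words of weight above $L$ contribute at most
\[
Lq^{L+1}+(L-1)\sum_{l=d}^LA_l\theta^{2l}
\]
to $\Delta_Y$. The other non-zero words contribute at most $\sum_{l=d}^LA_l\theta^{2l}$, and \eqref{eq:q} completes the proof.
\end{proof}

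In particular, fix $\lambda$ with $\varepsilon^2/(1+\varepsilon^2)<\lambda<1/2$ and take $L=\lfloor\lambda n\rfloor$. For fixed $r$ and $\beta$, every family of codes with $d>\lambda n$ has $\delta_Y=2^{-\Omega(n)}$. The order affects the exponent, but not the relative distance required.

\section{An entropy bound}

As in \cite{MST}, we measure entropy per output bit.

\begin{defn}
The \emph{entropy rate} and the \emph{min-entropy} of $\bar Y$ are
\[
H(\bar Y)=-\sum_y\mu_G(y)\log_{2^k}\mu_G(y),\qquad
H_{\min}(\bar Y)=-\log_{2^k}\max_y\mu_G(y).
\]
\end{defn}

The following bound is proved in \cite{GV}.

\begin{thm}[Gruji\'c--Verbauwhede]
For independent bits of bias at most $\varepsilon$,
\[
H_{\min}(\bar Y)\ge1-\log_{2^k}\Bigl(1+\sum_{l=d}^nA_l\varepsilon^l\Bigr).
\]
\end{thm}

For $\varepsilon<1$ it is the case $r=1$ of the next result.

\begin{cor}\label{cor:entropy}
Under the hypotheses of Theorem \ref{thm:main},
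\begin{align*}
H_{\min}(\bar Y)&\ge1-\log_{2^k}\Bigl(1+\sum_{l=d}^nA_l\theta^l\Bigr),\\
H(\bar Y)&\ge1-\log_{2^k}(1+\Delta_Y)\ge1-\log_{2^k}\Bigl(1+\sum_{l=d}^nA_l\theta^{2l}\Bigr).
\end{align*}
The min-entropy bound is attained by the codes and sources of Proposition \ref{prop:sharp}.
\end{cor}

\begin{proof}
By \eqref{eq:fourier} and Theorem \ref{thm:main}, $2^k\mu_G(y)\le\sum_{c\in\cC}\theta^{|c|}$. In Proposition \ref{prop:sharp} we have $\theta=\varepsilon^{1/r}$, and equality holds at $y=0$. By Jensen's inequality $H(\bar Y)\ge-\log_{2^k}\sum_y\mu_G(y)^2$, and this sum equals $2^{-k}(1+\Delta_Y)$.
\end{proof}

As an example we take the Reed--Muller $[16,11,4]$ code, also used in \cite{MST}. It has $A_4=A_{12}=140$, $A_6=A_{10}=448$, $A_8=870$ and $A_{16}=1$. For IID bits of bias $\tanh0.1$, the bounds on $\delta_Y$ in Theorems \ref{thm:MST} and \ref{thm:SSG} are about $1.4\cdot10^{-2}$ and $1.2\cdot10^{-3}$. Now add arbitrary pair couplings with $\sum_{j\ne i}|J_{\{i,j\}}|\le10^{-3}$ for each $i$, so that neither theorem applies. Then $b(15)\le1.725$, and \eqref{eq:easy} gives $\theta<0.1221$. Consequently
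\[
\delta_Y<2.7\cdot10^{-3},\qquad H_{\min}(\bar Y)>0.995,\qquad H(\bar Y)>1-10^{-6}.
\]

\section{A bound on the compression ratio}

The bounds above hold for every code. We now ask how large $k/n$ can be if the code is well chosen. Fix $r\ge1$ and $\beta>0$, and let $\cM$ be the set of sources on $n$ bits with order at most $r$ and width at most $\beta$.

There is a standard obstruction. For $\gamma>0$, at most $2^{k-\gamma n}$ strings have probability at least $2^{-k+\gamma n}$. Looking at their image, we see that every map to $k$ bits, linear or not, satisfies
\begin{equation}\label{eq:converse}
\delta_Y\ge2P\bigl(\mu(\bar X)\ge2^{-k+\gamma n}\bigr)-2^{1-\gamma n}.
\end{equation}
For one source fixed in advance, a random matrix nearly attains this bound by the leftover hash lemma. We show that the source may be chosen after the matrix. The first step is to split off some independent noise from each source.

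\begin{lem}\label{lem:noise}
Let $z_0=\frac13\exp(-2\cdot3^{r-1}\beta)$ and $0<\zeta\le z_0/4$. Let $\bar E$ consist of $n$ IID bits, each equal to $1$ with probability $\zeta/(1+\zeta)$.
\begin{enumerate}
\item Every $\mu\in\cM$ is the law of $\bar X'+\bar E$, where $\bar X'$ is independent of $\bar E$ and has a uniquely determined law $\nu$. Moreover $|\ln(\nu/\mu)|\le4\zeta n/z_0$ everywhere.
\item For every $\eta>0$ there is $\cN\subseteq\cM$ of size $2^{O(n\log n)}$ with the following property. For each $\mu\in\cM$ there is $\mu_0\in\cN$ such that the corresponding laws satisfy $2^{-\eta n}\le\nu/\nu_0\le2^{\eta n}$ everywhere. The implied constant depends only on $r,\beta,\zeta,\eta$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $x$ and consider the polynomial
\[
p_x(z)=\sum_{T\in\F^n}z^{|T|}\,\frac{\mu(x+T)}{\mu(x)} .
\]
We show that it has no complex zeros with $|z|\le z_0$, by the Kirkwood--Salsburg method for lattice gases \cite{GM}. For $i\notin T$, writing $T_j\in\{0,1\}$ for the coordinates of $T$,
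\[
\frac{\mu(x+T+e_i)}{\mu(x+T)}
=\exp\Bigl(-2\sum_{S\ni i}J_S\sigma_S(x)\prod_{j\in S\setminus\{i\}}(1-2T_j)\Bigr).
\]
The exponent is a multilinear polynomial in the $T_j$, $j\ne i$, and the absolute values of its coefficients sum to at most $2\cdot3^{r-1}\beta$. This norm is submultiplicative when products are reduced by $T_j^2=T_j$. So the ratio equals $\sum_{B\subseteq T}\tau_{i,B}$, for numbers $\tau_{i,B}$ indexed by the sets $B\not\ni i$, with $\sum_B|\tau_{i,B}|\le1/(3z_0)$.

Let $0<|z|\le z_0$ and $F(S)=\sum_{T\supseteq S}z^{|T|}\mu(x+T)$. For $i\in S$, removing $i$ from each $T$ gives
\[
F(S)=z\sum_{B\not\ni i}\tau_{i,B}\Bigl(F\bigl((S\setminus\{i\})\cup B\bigr)-F(S\cup B)\Bigr).
\]
Thus $|F(S)|\le\frac23\max|F|$ for every $S\neq\emptyset$. The maximum is positive, since $F(\{1,\dots,n\})\neq0$. It is therefore attained at $\emptyset$, and $\mu(x)p_x(z)=F(\emptyset)\neq0$.

As $p_x(0)=1$, we can write $p_x(z)=\prod_{j=1}^n(1-z/z_j)$ with all $|z_j|>z_0$. The function $u_x(z)=\frac1n\sum_j\ln(1-z/z_j)$ is analytic on the disc $|z|<z_0/2$, and satisfies $|u_x(z)|\le2|z|/z_0$ there. For real $z$ in this disc, $p_x(z)>0$ and $u_x(z)=\frac1n\ln p_x(z)$.

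Let $D_i$ be the operator that flips the $i$-th argument of a function. Adding $\bar E$ acts on laws as $\prod_i(I+\zeta D_i)/(1+\zeta)$. Its inverse is $\prod_i(I-\zeta D_i)/(1-\zeta)$, which preserves total mass. Applying the inverse to $\mu$ gives
\begin{equation}\label{eq:nu}
\nu(x)=(1-\zeta)^{-n}\mu(x)\,e^{nu_x(-\zeta)}>0 .
\end{equation}
Since $-\ln(1-\zeta)\le2\zeta/z_0$, the first claim follows.

For the second claim we use Maurey's sampling argument \cite{Pis}. Let $\alpha>0$ and $m=\lceil4\beta^2n/\alpha^2\rceil$, and note that $\sum_S|J_S|\le\beta n$. Draw $m$ independent functions, each equal to $\beta n\operatorname{sign}(J_S)\sigma_S$ with probability $|J_S|/(\beta n)$, and to zero with the remaining probability. By Hoeffding's inequality, their average differs from $\Phi$ by more than $\alpha n$ at a given point with probability at most $2e^{-2n}<2^{-n}$. So some average is within $\alpha n$ of $\Phi$ everywhere.

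There are at most $(2n^r+1)^m$ possible averages. For each one that approximates some source of $\cM$ in this sense, put one such source in $\cN$. Every $\mu\in\cM$ then has a $\mu_0\in\cN$ with $|\Phi-\Phi_0|\le2\alpha n$, and hence $|\ln(\mu/\mu_0)|\le4\alpha n$.

The functions $u_x$ belonging to $\mu$ and to $\mu_0$ differ by at most $2$ on the disc $|z|<z_0/2$. On $[0,z_0/2)$, where the terms of $p_x$ are non-negative, they differ by at most $8\alpha$. Let $\omega(\alpha)$ be the supremum of $|g(-\zeta)|$ over all analytic $g$ on the disc that obey these two bounds. By Montel's theorem and the identity theorem, $\omega(\alpha)\to0$ as $\alpha\to0$. The function $\omega$ does not depend on $n$, and \eqref{eq:nu} gives $|\ln(\nu/\nu_0)|\le(4\alpha+\omega(\alpha))n$. It suffices to take $\alpha$ small.
\end{proof}

We write $h$ for the binary entropy function, in bits.

\begin{thm}\label{thm:ratio}
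Fix $r\ge1$, $\beta>0$, $R\in(0,1)$ and $\gamma>0$, and let $k=\lfloor Rn\rfloor$. There is $s>0$ such that, for all large $n$, all but a fraction $2^{-sn}$ of the $k\times n$ binary matrices satisfy
\[
\delta_Y\le2P\bigl(\mu(\bar X)>2^{-k-\gamma n}\bigr)+2^{-sn}
\]
simultaneously for all $\mu\in\cM$.
\end{thm}

\begin{proof}
Choose $\lambda\in(0,\frac12)$ with $h(\lambda)<1-R$. Next choose $\zeta\in(0,z_0/4]$ with $(4\beta+4/z_0)\zeta\le\frac{\gamma}{2}\ln2$, and put $\rho=(1-\zeta)/(1+\zeta)$. Finally choose $\eta\in(0,\gamma/2]$ with $2^{3\eta}\rho^{2\lambda}<1$, and take $\cN$ from Lemma \ref{lem:noise}.

Let $G$ be uniformly random. By a union bound over the non-trivial combinations of its rows, it has rank $k$ and $d>\lambda n$ except with probability at most $2^{k-n+h(\lambda)n}$.

For $w\ge0$ write $\Gamma(w)=2^k\sum_yw_G(y)^2$. Fix $\mu_0\in\cN$. Let $\Omega_0=\{x:\nu_0(x)\le2^{-k}\}$, and let $w_0$ equal $\nu_0$ on $\Omega_0$ and zero elsewhere. Then
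\[
\Gamma(w_0)=\sum_{z:\,Gz=0}g(z),\qquad g(z)=2^k\sum_xw_0(x)w_0(x+z),
\]
with $0\le g\le1$ and $\sum_zg(z)\le2^k$. We compute moments in the usual way for random linear codes (compare \cite{PB2}):
\[
\E\,\Gamma(w_0)^m=\sum_{z_1,\dots,z_m}2^{-k\dim\langle z_1,\dots,z_m\rangle}\prod_{j=1}^mg(z_j)
\le\prod_{j=1}^m(2^{j-1}+1)\le2^{m(m+1)/2}.
\]
Here we sum over $z_m,\dots,z_1$ in turn. The values of $z_j$ in the span of its predecessors contribute at most $2^{j-1}$, and the others at most $2^{-k}\sum_zg(z)\le1$. With $m=\lceil\eta n\rceil$, Markov's inequality gives
\[
P\bigl(\Gamma(w_0)>2^m\bigr)\le2^{-m(m-1)/2}.
\]
Since $|\cN|=2^{O(n\log n)}$, we have $\Gamma(w_0)\le2^{\eta n+1}$ for all $\mu_0\in\cN$, except with probability $2^{-\Omega(n^2)}$.

Fix a matrix with all these properties, and let $\mu\in\cM$. Take $\mu_0$ as in Lemma \ref{lem:noise}, and let $w$ equal $\nu$ on $\Omega_0$ and zero elsewhere. Then $w\le2^{\eta n}w_0$, so $\Gamma(w)\le2^{3\eta n+1}$. Let $w'$ be the convolution of $w$ with the law of $\bar E$, so that $\hat w'(c)=\rho^{|c|}\hat w(c)$. The function $\mu-w'$ is non-negative and has total mass $\pi=P(\bar X'\notin\Omega_0)$. By \eqref{eq:fourier} and \eqref{eq:cs},
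\[
\delta_Y\le2\pi+\|w'_G-(1-\pi)U\|_1\le2\pi+\left(\rho^{2\lambda n}\,2^{3\eta n+1}\right)^{1/2}.
\]
The last term is exponentially small by the choice of $\eta$.

It remains to estimate $\pi$. Flipping a bit changes $\mu$ by a factor of at most $e^{2\beta}$. If $\bar X'\notin\Omega_0$ and $|\bar E|\le2\zeta n$, Lemma \ref{lem:noise} therefore gives
\[
\mu(\bar X'+\bar E)\ge e^{-(4\beta+4/z_0)\zeta n}\,2^{-\eta n}\,\nu_0(\bar X')>2^{-k-\gamma n}.
\]
By Hoeffding's inequality $P(|\bar E|>2\zeta n)\le e^{-2\zeta^2n}$. Hence
\[
\pi\le P\bigl(\mu(\bar X)>2^{-k-\gamma n}\bigr)+e^{-2\zeta^2n},
\]
and the theorem holds for a small enough $s$.
\end{proof}

Up to the slack $\gamma$ and exponentially small terms, Theorem \ref{thm:ratio} matches \eqref{eq:converse} for each individual source. For the class as a whole we obtain an exact threshold.

\begin{cor}\label{cor:ratio}
Fix $r\ge1$, $\beta>0$ and $R\in(0,1)$, and let $p=(1-\tanh\beta)/2$ and $k=\lfloor Rn\rfloor$. If $R<h(p)$, all but an exponentially small fraction of the $k\times n$ matrices have $\sup_{\mu\in\cM}\delta_Y=2^{-\Omega(n)}$. If $R>h(p)$, every sequence of maps $\F^n\to\F^k$ has $\sup_{\mu\in\cM}\delta_Y\to2$.
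\end{cor}

\begin{proof}
Given the preceding bits, each bit has bias at most $\tanh\beta$. For $a>0$, convexity and the chain rule give $\sum_x\mu(x)^{1+a}\le(p^{1+a}+(1-p)^{1+a})^n$. By Markov's inequality,
\[
P\bigl(\mu(\bar X)>2^{-k-\gamma n}\bigr)
\le\Bigl(2^{a(R+\gamma)}\bigl(p^{1+a}+(1-p)^{1+a}\bigr)\Bigr)^n .
\]
If $R+\gamma<h(p)$, the base is smaller than $1$ for small $a$, and Theorem \ref{thm:ratio} gives the first claim. For the second, apply \eqref{eq:converse} with $\gamma<R-h(p)$ and the law of large numbers to IID bits of bias $\tanh\beta$.
\end{proof}

\section{Conclusions}

The bounds of \cite{MST,GV,SSG} on total variation distance and min-entropy remain true for every source of full support, once the bias is replaced by the effective bias $\theta$. Existing tables of weight distributions can therefore be used for generators with dependent bits, provided their interactions can be bounded. For sources of order $r$ and width $\beta$, the value $(\tanh\beta)^{1/r}$ is always valid and cannot be lowered.

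When $r$ and $\beta$ are fixed, dependence does not reduce the asymptotic compression ratio: by Corollary \ref{cor:ratio} it is the same as for IID bits of bias $\tanh\beta$. The matrices attaining this ratio are obtained at random, and we give no explicit family. For $r\ge3$ the largest conditional bias can be smaller than $\tanh\beta$, and we do not know whether it can replace $\varepsilon$ in the estimate $|\hat\mu(c)|\le\varepsilon^{|c|/r}$.

\end{document}
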